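# Invariant Representations beyond the Stable Blanket

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized regression selects predictors given which the response has the same conditional distribution in every environment. Invariant representation learning allows any function of the predictors in place of a subset. This paper determines what that freedom adds, for generic smooth structural causal models with a continuous response, hidden confounders and confounded feedback loops. The representation may be any measurable or randomized map. We show that two graphical operations generate all invariant predictive distributions: discarding a terminal component, and randomizing a district by rejection sampling. Every invariant predictive distribution is a linear combination of those produced by these operations, and each of the latter is attained as soon as any invariant representation exists. Three consequences follow. An invariant representation exists if and only if an intervention-stable set does. A polynomial-time graphical criterion decides whether any invariant feature can add information to a given stable set. In a DAG, either the stable blanket dominates every invariant representation, or an explicit one has strictly smaller risk in every environment.

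## 1 Introduction

A regression can be transferred to a new environment if the conditional distribution of the response $Y$ given the chosen predictors does not change [14, 11]. In a fully observed DAG, the most informative such choice is the stable blanket of Pfister et al. [12]. Xiang [20] extended this construction to hidden variables and cycles. There, stable sets need not exist, and the blanket may split into several stable frontiers.

These results compare subsets of predictors, but invariance makes sense for any representation $Z$ computed from $X$ [1]. If a graph has no stable set, can a representation still be invariant? If it has a stable blanket, can a representation do better?

The second question can have a positive answer without any special functional form. Consider
$$I\to X^1,\qquad Y\to X^1\to X^2\to X^3,\qquad Y\to X^3 .$$
Every predictor is the intervened child $X^1$ or one of its descendants, so the stable blanket is empty. Toss a coin with success probability $\epsilon/p(x_2\mid x_1)$. Report $(X^2,X^3)$ on success and a blank otherwise. On success the joint density of $(X^2,X^3,Y)$ is $\epsilon\,p(y)p(x_3\mid x_2,y)$, and on failure $Y$ keeps its marginal distribution. This representation is informative, and it is invariant under every intervention on $X^1$. We prove that, generically, iterating this device together with variable selection generates all invariant representations.

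Invariant risk minimization has guarantees for linear models [1], and known failures [8, 15]. The nonparametric theory of Gu et al. [6] takes coordinate selections as its representations. Kühne, Schur and Peters [9] prove that the stable blanket in a DAG is optimal among predictors that ignore the intervened children of $Y$ and their descendants. They also give sufficient conditions for its worst-case optimality, and counterexamples. Graph surgery and its successors [16, 17, 10] predict with interventional distributions, which need not be the conditional distribution of $Y$ given anything in an actual environment. We know of no earlier description of all invariant representations for a general graph.

Several of our tools have precedents. The two operations are restricted forms of the district factorization of Tian and Pearl [19] and of fixing in nested Markov models [13], from which we also take the notions of reachability and closure. Realizing an interventional distribution by resampling appears in [18]. Our expansion around the uniform distribution is related to the tangent space calculations of Evans [3].

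**Contribution.** First, we define nested frontiers and construct invariant representations from them (Theorem 3.5). Second, and mainly, we prove that they span every invariant predictive distribution of a generic model (Theorem 4.7). Third, we characterize when an invariant representation exists (Theorem 4.8). Finally, we decide when a stable set can be improved, and study when it dominates all invariant representations (Theorems 5.1 and 5.2).

**Outline.** Section 2 fixes the models. Section 3 introduces nested frontiers. Section 4 proves the classification. Section 5 applies it to the stable blanket.

## 2 Preliminaries

### 2.1 Directed Mixed Graphs

Let $V=\{1,\dots,p\}\cup\{Y\}$. We fix a directed graph on $V$ without self-loops, hidden source nodes $H^1,H^2,\dots$ (finitely many) with children in $V$, and intervention targets $T\subseteq\{1,\dots,p\}$. The directed mixed graph (DMG) $\mathcal G$ has, in addition, an edge $u\leftrightarrow v$ whenever $u$ and $v$ share a hidden parent.

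We use $pa,ch,sp,an,de$ for parents, children, spouses, ancestors and descendants in $V$. The last two include the nodes themselves. The *districts of $A$* are the bidirected-connected components of the induced subgraph $\mathcal G_A$. Put $P_Y=\{Y\}\cup ch(Y)$.

We assume throughout that **any two nodes in the same strongly connected component (SCC) share a hidden parent**. Hence every directed cycle of $\mathcal G_A$ lies in one district of $A$. The assumption is void for acyclic graphs.

Give each target its own intervention node as an extra parent. A set $S\subseteq\{1,\dots,p\}$ is *intervention-stable* if it $\sigma$-separates these nodes from $Y$ [4, 20].

### 2.2 Structural Causal Models

All variables take values in $[0,1]$. We write $x=(x_1,\dots,x_p)$ and $x_Y=y$. The hidden variables and the noise variables $\varepsilon^v$ are independent and uniform. The structural equation of $v\in V$ is $F_v=\varepsilon^v$, where
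$$F_v=x_v+x_v(1-x_v)\,\theta_v .$$
Here $\theta_v$ is a smooth function of $x_v$, of the observed and hidden parents of $v$, and, if $v\in T$, of the environment $e\in\mathcal E$.

Let $\Theta$ be the set of $\theta=(\theta_v)$ for which all principal minors of $J=(\partial F_v/\partial x_w)_{v,w\in V}$ are everywhere positive. It is a nonempty open subset of the Fréchet space of all smooth $\theta$, which we call the ambient space. For an acyclic graph, $F_v$ is a conditional distribution function and $\Theta$ consists of all models with smooth positive conditional densities. A *replacement* substitutes arbitrary smooth functions for $(\theta_t)_{t\in T}$, keeping the minors positive.

A differentiable map on a box whose Jacobian has positive principal minors is injective [5]. Together with the Poincaré–Miranda theorem, this shows that $(F_v)_{v\in R}$ is a bijection of $[0,1]^R$ when the other variables are held fixed. Hence every subsystem is uniquely solvable, and $\int\det J_R\,dx_R=1$. The density of the variables in $R$, when all others are set by intervention, is
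$$Q^e_R(x,y)=\int \det J_R\,dh .$$
In particular, $Q_V^e$ is the density of $(X,Y)$. We often omit $e$.

The function $Q_R$ involves only the variables in $R\cup pa(R)$. It depends on $y$ only if $R$ meets $P_Y$, and on $e$ only if $R$ meets $T$. Factorizing the determinant gives
$$Q_{R\cup R'}=Q_RQ_{R'}\quad\text{if $R,R'$ are disjoint and no bidirected edge joins them},\tag{2.1}$$
$$\int Q_R\,dx_K=Q_{R\setminus K}\quad\text{if $K\subseteq R$ has no child in $R\setminus K$}.\tag{2.2}$$

A statement holds for *generic* $\theta$ if it holds on a dense $G_\delta$ subset of $\Theta$. Countably many generic statements hold simultaneously. A continuous function on the ambient space that is polynomial along lines, and is not identically zero, is generically nonzero. The formula for $Q_R$ makes sense on the whole ambient space.

### 2.3 Invariant Representations

**Definition 2.1 (Invariant Representation).** A *representation* is a variable $Z$, with values in a standard Borel space, that is drawn in environment $e$ from a Markov kernel $K_e(\cdot\mid X)$. We require its distributions in different environments to be mutually absolutely continuous. It is *invariant* if one function $q(y\mid z)$ is a conditional density of $Y$ given $Z$ in all environments. It *retains* $S$ if $X^S=s(Z)$ almost surely for a measurable map $s$.

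Absolute continuity prevents $Z$ from simply reporting $e$. It is automatic if $K_e$ does not depend on $e$. By the Markov property for $\sigma$-separation [2, 4], $X^S$ is an invariant representation whenever $S$ is intervention-stable.

We treat two settings at once. Each specifies a set $P$ of *active* nodes.

**Setting 2.1 (Fixed encoder).** $\mathcal E=[0,1]$, the kernel $K_e$ does not depend on $e$, and $P=P_Y\cup T$.

**Setting 2.2 (Adaptive encoder).** $\mathcal E=\{0,1\}$, the kernels $K_0$ and $K_1$ may differ, and $P=P_Y$.

All statements apply to both settings unless one is named. The impossibility results for Setting 2.2 cover, in particular, a fixed encoder that is invariant in just two environments.

## 3 Nested Frontiers in DMGs

### 3.1 Clean and Reachable Sets

**Definition 3.1 (Clean Set).** For $Y\in A\subseteq V$, let $A_Y$ be the union of the districts of $A$ that meet $P_Y$. We call $A$ *clean* if $A_Y\cap T=\emptyset$. For clean $A$, put
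$$fr(A)=(A_Y\cup pa(A_Y))\setminus\{Y\},\qquad q_A(y\mid x)=\frac{Q_{A_Y}(x,y)}{\int Q_{A_Y}(x,y')\,dy'} .$$

The density $q_A$ depends on $x$ only through $x_{fr(A)}$, and it does not depend on $e$. By (2.1), $Q_A^e(x,\cdot)$ is proportional to $q_A(\cdot\mid x)$. If $Y\in A\subseteq B$, then $A_Y\subseteq B_Y$, so $A$ is clean whenever $B$ is.

**Definition 3.2 (Nested Frontier).** Fix $S\subseteq\{1,\dots,p\}$. A set is *$S$-reachable* if it arises from $V$ by repeating the following steps on the current set $R$.

1. *Discard:* delete an SCC $K$ of $\mathcal G_R$ that has no child in $R\setminus K$ and is disjoint from $S\cup\{Y\}$.
2. *Randomize:* delete a district of $R$ that contains no active node.

If $R$ is clean and $S$-reachable, we call $fr(R)$ a *nested frontier*.

Discarding alone produces the ancestral sets containing $S\cup\{Y\}$. The stable frontiers of [20] are of the form $fr(A)$ with $A$ ancestral and clean. The two steps may have to alternate.

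**Example 3.3.** In Setting 2.1, take $T=\{1,3\}$ and
$$X^1\to X^2\to Y\to X^3\to X^4\to X^5,\qquad Y\to X^5,\qquad X^1\leftrightarrow X^4 .$$
The stable blanket is $\{2\}$. Randomizing $2$, discarding $1$, randomizing $4$ and discarding $3$ leaves the clean set $\{Y,5\}$. Its nested frontier is $\{2,4,5\}$.

Call a set $A$ *active* if $Y\in A$ and every district of $A$ contains an active node.

**Proposition 3.4.** *Fix $S$ and an active set $A$.*

1. *Let $B\supseteq A$ be active, and suppose that each node of $B$ has a directed path in $\mathcal G_B$, possibly of length zero, to $A\cup S$. Then every $S$-reachable set containing $A$ contains $B$.*
2. *There is a smallest $S$-reachable set $cl(A)$ containing $A$. It is active, has the path property in (1), and is computable in polynomial time.*

*Proof.* (1) In a sequence of steps that keeps $A$, consider the first step that deletes a node of $B$. If it discards $K$, then the path from that node stays in $K$. So $K$ meets $A\cup S$, which is impossible. If it randomizes $D$, then $D$ contains a district of $B$, and hence an active node. This is also impossible.

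(2) Apply steps that delete no node of $A$ until none is available, and call the result $B$. A district without active nodes cannot meet $A$, so $B$ is active. Every SCC of $\mathcal G_B$ with no child in the rest of $B$ meets $A\cup S$, which gives the path property. Minimality follows from (1). ∎

### 3.2 Construction of Invariant Representations

**Theorem 3.5.** *Let $\theta\in\Theta$ be arbitrary. Suppose that $an(S\cup\{Y\})$ is clean, and let $R$ be clean and $S$-reachable. Then there is an invariant representation $Z$ retaining $S$ such that, on an event of positive probability determined by $Z$,*
$$q(\cdot\mid Z)=q_R(\cdot\mid X).$$
*On this event, $Z$ reveals $X^{S\cup fr(R)}$, which has an everywhere positive density. The construction has the same $q$ under every replacement.*

*Proof.* Follow a sequence of steps from $V$ to $R$. We define a procedure that may stop at each randomizing step, and maintain the following property. If $R'$ is the current set, then on the event that the procedure is still running, $Y$ and the undiscarded predictors have density $cQ_{R'}$ for a constant $c>0$. Randomized nodes count as undiscarded. No parent of a node of $R'$ has been discarded.

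A discarding step preserves the property by (2.2). To randomize a district $D$, toss a coin with success probability $\epsilon/Q_D(X)$, where $\epsilon=\frac12\min Q_D$. Since $D$ has no active node, this probability does not involve $y$. In Setting 2.1 it does not involve $e$ either. On success the density becomes $c\epsilon Q_{R'\setminus D}$, and we continue.

On failure we stop. Let $A$ be the set of ancestors, in $\mathcal G_{R'}$, of $(S\cup\{Y\})\cap R'$. Output the number of the step and all undiscarded predictors outside $R'\setminus A$. By (2.1) and (2.2), their joint density with $Y$ is
$$c\int (Q_{R'}-\epsilon Q_{R'\setminus D})\,dx_{R'\setminus A}=c\,Q_{A\setminus D}\,(Q_{A\cap D}-\epsilon).$$
This is positive, and the last factor does not involve $y$. The set $A\setminus D$ is clean because it lies in $an(S\cup\{Y\})$. The conditional density of $Y$ is therefore $q_{A\setminus D}$.

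If no coin fails, output a final label and all undiscarded predictors. The conditional density of $Y$ is then $q_R$.

Every output contains $X^S$ and has a positive density in every environment. None of the conditional densities involves the mechanism of a target. ∎

## 4 Generic SCMs with Hidden Variables and Cycles

We now prove the converse of Theorem 3.5. We expand the density over active sets and show that invariance removes the terms of unclean sets. We then show that the remaining terms are accounted for by clean reachable sets.

### 4.1 Expansion of the Density

Let $\mathcal F_v$ be the space of smooth functions of the predictors in $\{v\}\cup pa(v)$ that, if $v\ne Y$, vanish at $x_v\in\{0,1\}$. Let $E_v$ be the space of rows
$$\omega_v=(\partial_1f,\dots,\partial_pf,\tilde f),\qquad f,\tilde f\in\mathcal F_v,\quad \tilde f=0\text{ unless }v\in P_Y,$$
where the last entry belongs to column $Y$.

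For rows $\omega_v\in E_v$, write $[\omega]_A=\det(\omega_{vw})_{v,w\in A}$. This is a function of $x$. If $A,A'$ are disjoint and no directed cycle of $\mathcal G_{A\cup A'}$ meets both, then
$$[\omega]_{A\cup A'}=[\omega]_A[\omega]_{A'}.\tag{4.1}$$
Let $L_A\subseteq C([0,1]^p)$ be the uniformly closed span of all the functions $[\omega]_A$.

Let $g_v$ be the gradient of $F_v-x_v$ for $v\neq Y$, and let $g_Y$ be the gradient of $F_Y$. For fixed $(y,h,e)$ we have $g_v\in E_v$. Thus
$$M_A=\int[g]_A\,dh$$
belongs to $L_A$ for fixed $(y,e)$. Like $Q$, it is multiplicative over disjoint sets that no bidirected edge joins. For active $A$, put
$$W(A)=V\setminus(P\cup A\cup sp(A)),\qquad U_A^e=L_A\cdot Q^e_{W(A)} .$$
The factor $Q^e_{W(A)}$ does not depend on $y$. In Setting 2.1 it does not depend on $e$.

**Proposition 4.1.** *If $Y\notin W$, then $Q_W=\sum_{C\subseteq W}M_C$. If $Y\in R$, then*
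$$Q_R=\sum_{A\subseteq R,\ A\text{ active}}M_A\,Q_{W(A)\cap R}.\tag{4.2}$$

*Proof.* For $v\ne Y$, row $v$ of $J$ is a unit row plus $g_v$. Multilinearity gives the first formula, and also $Q_R=\sum_{Y\in C\subseteq R}M_C$. Let $A$ be the union of the districts of $C$ that meet $P$. The sets $C$ with a given $A$ are exactly the sets $A\cup C'$ with $C'\subseteq W(A)\cap R$. Summing over $C'$ gives (4.2). ∎

For each reachable $R$, fix a sequence of steps leading to it. Define a bounded linear operator $\Lambda_R$ on $C([0,1]^p)$ by following these steps: integrate over $x_K$ when $K$ is discarded, and divide by $Q_D$ when $D$ is randomized. By (2.1) and (2.2), $\Lambda_RQ_V=Q_R$ for each $y$.

**Proposition 4.2.** *For active $A$ and $f\in L_A$,*
$$\Lambda_R(fQ_{W(A)})=\begin{cases}fQ_{W(A)\cap R}&\text{if }A\subseteq R,\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* We may take $f=[\omega]_A$. We apply one step to $fQ_{W(A)\cap R}$, where $A\subseteq R$. There are three cases.

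(i) A district $D$ is randomized. It has no active node, so it avoids $A$ and $sp(A)$. It is therefore a district of $W(A)\cap R$, and (2.1) applies.

(ii) An SCC $K$ disjoint from $A$ is discarded. Then $f$ does not involve $x_K$, and (2.2) applies to $K\cap W(A)$.

(iii) An SCC $K$ meeting $A$ is discarded. Then $K\subseteq A\cup sp(A)$, so $Q_{W(A)\cap R}$ does not involve $x_K$. Neither does $[\omega]_{A\setminus K}$. By (4.1), it suffices to show that $\int[\omega]_{K'}\,dx_{K'}=0$ for $K'=A\cap K$. Let $f_v$ be the function defining $\omega_v$. For small $t$, the map $(x_v+tf_v)_{v\in K'}$ is a bijection of the cube, as in Section 2.2. So its Jacobian determinant integrates to $1$. The coefficient of $t^{|K'|}$ in this identity is the required integral. ∎

A *slice* is a set $\{x:x_S=\xi\}$. A signed measure *annihilates* a space of functions if it integrates each of them to zero.

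**Proposition 4.3.**

1. *If a predictor $u\notin A$ has a child in $A$, then $L_A\subseteq L_{A\cup\{u\}}$.*
2. *Let $A$ be active. A signed measure on a slice that annihilates $U_{B'}$ for all active $B'\supseteq cl(A)$ also annihilates $U_A$.*

*Proof.* If $a$ is smooth and $\int_0^1a=0$, then the row with the single entry $a(x_u)$ in column $u$ belongs to $E_u$. Adjoining it multiplies $[\omega]_A$ by $a(x_u)$.

(1) Let $c\in A$ be a child of $u$. Multiply the two functions defining $\omega_c$ by $a(x_u)$. This multiplies that row by $a(x_u)$ outside column $u$. Hence $a(x_u)^2[\omega]_A\in L_{A\cup\{u\}}$. Now add the cases $a=\cos(2\pi\,\cdot)$ and $a=\sin(2\pi\,\cdot)$.

(2) If $u\in S\setminus A$, we can choose $a$ with $a(\xi_u)=1$. So each element of $L_A$ agrees on the slice with an element of $L_{A\cup\{u\}}$. This holds for any set in place of $A$.

Put $B=cl(A)$ and expand $Q_{W(A)}=\sum_{C\subseteq W(A)} M_C$. Group the terms by the union $C_1$ of those districts of $C$ that meet $B\cup sp(B)$. The rest of $C$ is an arbitrary subset of $W(B\cup C_1)$, so
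$$Q_{W(A)}=\sum_{C_1}M_{C_1}Q_{W(B\cup C_1)} .$$
Each set $B'=B\cup C_1$ is active. For $f\in L_A$, (4.1) gives $fM_{C_1}\in L_{A\cup C_1}$.

Adjoin the missing nodes of $B$ in order of their directed distance to $A\cup S$ within $B$. Each of them lies in $S$ or has a child that is already present. So $fM_{C_1}$ agrees on the slice with an element of $L_{B'}$. Hence $fQ_{W(A)}$ agrees on the slice with an element of $\sum_{B'}U_{B'}$. ∎

### 4.2 Generic Mechanisms

**Definition 4.4 (Balanced Family).** Let $(\nu_e)_{e\in\mathcal E}$ be probability measures on $[0,1]^p$, all equal in Setting 2.1. Put $\Phi(y,e)=\int Q_V^e(x,y)\,\nu_e(dx)$. The family is *balanced* if
$$\Phi(y,e)\Phi(y',e')=\Phi(y,e')\Phi(y',e)\quad\text{for all }y,y',e,e'.\tag{4.3}$$

Given a representation, disintegrate
$$dx\,K_e(dz\mid x)=\rho_e(dz)\,\nu_{e,z}(dx).\tag{4.4}$$
We call the measures $\nu_{e,z}$ its *fibres*. The pair $(Z,Y)$ has density $\Phi_z(y,e)=\int Q_V^e\,d\nu_{e,z}$ with respect to $\rho_e\otimes dy$. This density is positive and continuous in $(y,e)$.

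If $Z$ is invariant, then for almost every $z$ the functions $\Phi_z(\cdot,e)$ with rational $e$ are proportional. By continuity, almost every family of fibres is balanced. If $Z$ retains $S$, almost every fibre lies on the slice $x_S=s(z)$.

To analyse (4.3), we first reduce to finitely many coordinates. Say that $\theta$ has *degree $n$* if each $F_v$ is a polynomial of degree at most $n$ in $x$. Then $g_v$ lies in the finite-dimensional space $E_v^n$ of rows defined by polynomials of degree at most $n$.

Let $\mathcal D$ be the collection of bidirected-connected sets that meet $P$. For $D\in\mathcal D$, define
$$\tau_D(y,e)=\int\bigotimes_{v\in D}g_v(y,h,e)\,dh\ \in\ \bigotimes_{v\in D}E^n_v .$$
Collect these tensors in three vectors:

- $\alpha(y)$ contains those with $D\cap T=\emptyset$;
- $\beta(e)$ contains those with $D\cap P_Y=\emptyset$ (it is empty in Setting 2.2);
- $\gamma(y,e)$ contains those for which $D$ meets both $T$ and $P_Y$.

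Put
$$w(y,y',e,e')=\big(\alpha(y),\alpha(y'),\beta(e),\beta(e'),\gamma(y,e),\gamma(y',e'),\gamma(y,e'),\gamma(y',e)\big),$$
where $(e,e')=(0,1)$ in Setting 2.2. Call $\theta$ *$n$-full* if it has degree $n$ and no nonzero polynomial of degree at most $2|V|$ vanishes on the range of $w$.

We will need a way to link nodes through their hidden parents. Let $\chi_k(h)=\sqrt2\cos(2\pi5^kh)$. Consider a product of such functions in which each index occurs at most twice. Its integral over $[0,1]$ is $0$ if some index occurs exactly once, and $1$ otherwise. Indeed, a sum $\sum_k c_k5^k$ with integers $|c_k|\le2$ vanishes only if all $c_k$ do.

To *link* a bidirected-connected set $D$, choose a spanning tree of bidirected edges. Assign to each tree edge a common hidden parent $H^i$ of its ends and an unused index $k$. The *link factor* of $v\in D$ is the product of the functions $\chi_k(h_i)$ over the tree edges at $v$.

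**Proposition 4.5.** *For every $n_0$, the parameters that are $n$-full for some $n\ge n_0$ are dense in $\Theta$.*

*Proof.* Polynomials are dense in the ambient space, so we may start from $\theta\in\Theta$ of degree $n\geq n_0$. Choose points $w_1,\dots,w_N$ at which the evaluation matrix of the monomials of degree at most $2|V|$ is square and nonsingular. Choose distinct numbers $y_i,y_i'\in(0,1)$ for $i\le N$. In Setting 2.1 choose distinct $e_i,e_i'$ as well. In Setting 2.2 take $(e_i,e_i')=(0,1)$.

It suffices to find $\theta^*$ of degree $n$ in the ambient space with $w(y_i,y_i',e_i,e_i')=w_i$ for all $i$. The evaluation determinant along $\theta+t(\theta^*-\theta)$ is then a nonzero polynomial in $t$, so this parameter is $n$-full for all small $t\neq0$.

The required equalities prescribe each $\tau_D$ on finitely many pairs $(y,e)$. On these pairs define tensors $\kappa_D$ recursively by
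$$\tau_D=\sum_{\pi}\ \bigotimes_{D'\in\pi}\kappa_{D'},\tag{4.5}$$
where $\pi$ ranges over the partitions of $D$ into members of $\mathcal D$. By induction, $\kappa_D$ depends only on $y$ if $D\cap T=\emptyset$, and only on $e$ if $D\cap P_Y=\emptyset$. So each $\kappa_D$ is a finite sum of terms
$$a(y)\,b(e)\bigotimes_{v\in D}\omega_v,$$
with $a=1$ if $D\cap P_Y=\emptyset$ and $b=1$ if $D\cap T=\emptyset$.

For each term, link $D$ with unused indices. Let the term contribute to $v\in D$ the row $\omega_v$ times its link factor. Multiply the contribution at one node of $D\cap P_Y$ by $a(y)$, and that at one node of $D\cap T$ by $b(e)$, when such nodes exist. Let $g_v^*$ be the sum of all contributions to $v$.

When we expand $\int\bigotimes_{v\in D}g_v^*\,dh$, each node of $D$ selects one term. The link factors integrate to $1$ if every selected term is selected by all of its nodes, and to $0$ otherwise. The result is the right side of (4.5), as required.

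Finally, the rows $g_v^*$ prescribe values and $y$-derivatives of $F_v$ at finitely many interior values of $y$ and finitely many $e$. They involve only the arguments allowed for $v$. Hermite interpolation in $y$ and Lagrange interpolation in $e$ give $\theta^*$. ∎

**Proposition 4.6.** *For generic $\theta$, every balanced family has the following properties.*

1. *Each $\nu_e$ annihilates $U_A^e$ for every active set $A$ that is not clean.*
2. *In Setting 2.1, the function $y\mapsto\int Q_V\,d\nu$ changes only by a constant factor under any replacement.*

*Proof.* First let $\theta$ be $n$-full. The determinant $[\omega]_D$ extends linearly to tensors. By (4.2), $\Phi(y,e)=\Pi_e(\alpha(y),\beta(e),\gamma(y,e))$, where
$$\Pi_e=\sum_{A\text{ active}}\int\ \prod_{D\text{ district of }A}[\tau_D]\ \,Q^e_{W(A)}\,d\nu_e$$
is a polynomial of degree at most $|V|$ in the tensors. It is nonzero because $\Phi>0$. In Setting 2.1 it does not depend on $e$. By fullness, (4.3) becomes an identity in independent variables:
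$$\Pi_e(\alpha,\beta,\gamma_1)\,\Pi_{e'}(\alpha',\beta',\gamma_2)=\Pi_{e'}(\alpha,\beta',\gamma_3)\,\Pi_e(\alpha',\beta,\gamma_4).\tag{4.6}$$
Since $\gamma_1$ and $\gamma_2$ occur only on the left, neither $\Pi_e$ nor $\Pi_{e'}$ depends on $\gamma$.

The summands of $\Pi_e$ have different multidegrees in the $\tau_D$. If $A$ is not clean, one of its districts meets both $P_Y$ and $T$, so its summand must vanish identically. Evaluating it on pure tensors gives
$$\int[\omega]_A\,Q^e_{W(A)}\,d\nu_e=0\qquad\text{for all }\omega_v\in E_v^n.\tag{4.7}$$

In Setting 2.1, substitute new functions for $(\theta_t)_{t\in T}$, keeping the degree at most $n$. Let $\Phi^*(y)$ be the new value of $\int Q_V\,d\nu$. The substitution changes $\beta$ and $\gamma$, but neither $\alpha$ nor the polynomial $\Pi_e$. So (4.6) gives
$$\Phi^*(y)\Phi(y',0)-\Phi(y,0)\Phi^*(y')=0.\tag{4.8}$$

We now pass to generic $\theta$. Fix rows, or substituted functions, given by polynomials with rational coefficients, and fix rational $y,y',e$. Let $\Psi(\theta,\nu)$ be the left side of (4.7) or (4.8). It is jointly continuous when measures carry the weak topology.

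Being balanced is a closed condition on $(\theta,\nu)$, and the probability measures on the cube form a compact set. So for each $k$,
$$\{\theta:\ |\Psi(\theta,\nu)|\ge1/k\text{ for some balanced }\nu\}$$
is closed. It contains no $n$-full parameter with $n$ large, and is therefore nowhere dense by Proposition 4.5. Remove these countably many sets. Approximation by polynomials gives both claims. ∎

### 4.3 Classification of Invariant Representations

**Theorem 4.7.** *For generic $\theta$, the following holds for every $S$ and every invariant representation $Z$ retaining $S$. For almost every $z$ there are finite signed measures $\mu_R$ on the slice $x_S=s(z)$ such that*
$$q(\cdot\mid z)=\sum_{R\text{ clean and }S\text{-reachable}}\ \int q_R(\cdot\mid x)\,\mu_R(dx).$$
*In Setting 2.1, $Z$ also remains invariant under every replacement.*

*Proof.* The last claim is Proposition 4.6(2), applied to the fibres.

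For the first claim, fix $e$ and a point $z$ whose fibres are balanced and lie on the slice. List the sets that are clean, active and $S$-reachable as $B_1,\dots,B_m$, in order of non-increasing size. Starting from $\eta_0=\nu_{e,z}$, we construct signed measures $\eta_k$ on the slice such that

$(\ast_k)$ $\eta_k$ annihilates $U_A$ whenever $A$ is active and $cl(A)$ is either not clean or one of $B_1,\dots,B_k$.

If $cl(A)$ is not clean, neither is any set containing it. So $(\ast_0)$ follows from Propositions 4.6(1) and 4.3(2).

Assume $(\ast_{k-1})$ and write $B=B_k$. Put
$$\mu_k=Q_{W(B)}\,\eta_{k-1},\qquad \eta_k=\eta_{k-1}-\Lambda_B^*\mu_k,$$
where $\Lambda_B^*$ is the adjoint. Both measures lie on the slice, because $\Lambda_B$ integrates no coordinate in $S$.

If $cl(A)$ is not clean, or is an earlier set in the list, then $cl(A)\not\subseteq B$, and hence $A\not\subseteq B$. By Proposition 4.2, $\Lambda_BU_A=0$. So $\eta_k$ still annihilates $U_A$. This covers every active $A\supsetneq B$.

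For $f\in L_B$, Proposition 4.2 gives $\Lambda_B(fQ_{W(B)})=f$, so $\eta_k$ also annihilates $U_B$. By Proposition 4.3(2), it annihilates $U_A$ whenever $cl(A)=B$. This proves $(\ast_k)$.

The final measure $\eta_m$ annihilates every $U_A$. By (4.2), it annihilates $Q_V(\cdot,y)$ for every $y$. Therefore
$$\Phi_z(y,e)=\sum_{k=1}^m\int\Lambda_{B_k}Q_V\,d\mu_k=\sum_{k=1}^m\int Q_{B_k}(x,y)\,\mu_k(dx).$$
The left side is proportional to $q(y\mid z)$, and $Q_{B_k}(x,\cdot)$ is proportional to $q_{B_k}(\cdot\mid x)$. Absorb these factors into the measures. ∎

Taking $S=\emptyset$ covers all invariant representations. When $an(Y)$ is clean, Theorems 3.5 and 4.7 together show that the invariant predictive densities and the densities $q_R(\cdot\mid x)$ have the same closed linear span. The next theorem settles the remaining case.

**Theorem 4.8.** *For generic $\theta$, an invariant representation retaining $S$ exists if and only if $an(S\cup\{Y\})$ is clean. In particular, an invariant representation exists if and only if an intervention-stable set exists.*

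*Proof.* Put $R=an(S\cup\{Y\})$. If $R$ is clean, then $X^{R\setminus\{Y\}}$ is invariant by (2.2).

Suppose that $R$ is not clean. Let $A$ be the union of its districts that meet $P$, and let $N=R\setminus A$. Then $A$ is active and not clean, and $N\subseteq W(A)$.

The function $b(x)=\prod_{u\in S}(x_u-\frac12)$ is a determinant of diagonal rows, so it lies in $L_{S\cup\{Y\}}$. By Proposition 4.3(1) it lies in $L_R$. Since $\int b^2\,dx>0$, there are rows with $\int b\,[\omega]_R\,dx\ne0$. Fix them and consider
$$\theta\mapsto\int b\,[\omega]_A\,Q^0_{W(A)}\,dx.\tag{4.9}$$
Choose $\theta$ with $g_v=t\omega_v$ for $v\in N$ and $g_v=0$ for $v\in W(A)\setminus N$. The coefficient of $t^{|N|}$ in (4.9) is then $\int b\,[\omega]_R\,dx$. So (4.9) is generically nonzero.

If an invariant representation retains $S$, then $b$ is constant on almost every fibre, and that fibre annihilates $U_A^0$ by Proposition 4.6. Averaging over the fibres with (4.4) shows that (4.9) vanishes. This is a contradiction.

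For the last claim, an intervention-stable set is itself an invariant representation. Conversely, we show that $an(Y)\setminus\{Y\}$ is intervention-stable if $an(Y)$ is clean. Consider a path from an intervention node to $Y$ that is $\sigma$-open given this set. Its interior nodes lie in $an(Y)$, so all of them are conditioned on. Every directed edge of the path leaving an interior node therefore stays within an SCC. Hence consecutive nodes in $V$ are spouses, except that the last edge may point out of $Y$. The target at the start of the path then lies in $an(Y)_Y$, contradicting cleanness. ∎

For example, generically no representation is invariant in even two environments if a target lies on a feedback loop through $Y$. The same is true for $I\to X^1\to X^2\to Y$ with $X^1\leftrightarrow Y$, although the stable interventional density $p(y\mid do(x_2))$ is identifiable there.

## 5 Stable Blanket among Invariant Representations

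### 5.1 Adding Features to a Stable Set

**Theorem 5.1.** *Let $S$ be intervention-stable and let $\theta$ be generic.*

1. *Suppose that $fr(R)\subseteq S$ for every clean $S$-reachable $R$. Then every invariant representation $Z$ retaining $S$ satisfies $Y\perp\!\!\!\perp Z\mid X^S$ in every environment.*
2. *Otherwise, some invariant representation $Z$ retaining $S$ satisfies*
$$\mathbb E\big(Y-\mathbb E[Y\mid Z]\big)^2<\mathbb E\big(Y-\mathbb E[Y\mid X^S]\big)^2$$
*in every environment and under every replacement.*

*Which case holds can be decided from the graph in polynomial time.*

*Proof.* By Theorem 4.8, $an(S\cup\{Y\})$ is clean.

(1) Let $R$ and $R'$ be clean and $S$-reachable. The set $R_Y$ is active and lies in $S\cup\{Y\}$. Proposition 3.4(1) with $A=\{Y\}$ gives $R_Y\subseteq R'$, and hence $R_Y\subseteq R'_Y$. By symmetry, $R_Y=R'_Y$. So all the densities $q_R$ coincide and depend only on $x_S$. Theorem 4.7 gives $q(\cdot\mid z)=q_R(\cdot\mid s(z))$, which is the claim.

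(2) Take a clean $S$-reachable $R$ and $j\in fr(R)\setminus S$. We show that $m(x)=\int y\,q_R(y\mid x)\,dy$ generically depends on $x_j$. After clearing denominators, $m(x)\ne m(x')$ is a polynomial condition on $\theta$, so one example in the ambient space suffices.

Choose a district $D$ of $R_Y$ with $j\in D\cup pa(D)$, and link it. Put $F_v=x_v$ outside $D$. For $v\in D$, let $\partial F_v/\partial x_v-1$ be $x_v-\frac12$ times the link factor of $v$. For each $u\in\{Y,j\}\setminus D$, multiply this expression by $x_u-\frac12$ at one child of $u$ in $D$. Then $J_D$ is diagonal and
$$Q_{R_Y}=1+\prod_{u\in D\cup\{Y,j\}}\big(x_u-\tfrac12\big).$$
The corresponding $m$ depends on $x_j$.

Now take $Z$ from Theorem 3.5. On the event described there, $\mathbb E[Y\mid Z]=m(X)$ is not almost surely a function of $X^S$. The difference of the two risks is $\mathbb E(\mathbb E[Y\mid Z]-\mathbb E[Y\mid X^S])^2>0$.

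For the algorithm, put $C=cl(\{Y\})_Y$. It is clean because $cl(\{Y\})\subseteq an(S\cup\{Y\})$. We claim that case (1) holds exactly when $fr(C)\subseteq S$ and no set
$$cl(C\cup\{v\}),\qquad v\in(ch(Y)\cup sp(C))\setminus C,$$
is clean. In case (1) every clean $S$-reachable $R$ has $R_Y=C$, so both conditions hold. Conversely, if such an $R$ has $R_Y\ne C$, then $R_Y$ contains $C$ and one of these nodes $v$. In that case $cl(C\cup\{v\})\subseteq R$ is clean. At most $p+1$ closures are needed. ∎

### 5.2 Optimality of the Stable Blanket

We now compare a stable frontier with representations that need not retain it. Say that $X^S$ *dominates* $Z$ if, in each environment, $(Y,Z)$ has the distribution of $(Y,Z')$ for some $Z'$ drawn from a Markov kernel given $X^S$. This is Blackwell's order [7]. It implies that no predictor based on $Z$ beats the best one based on $X^S$, for any loss.

**Theorem 5.2.** *Let $A_0\ni Y$ be ancestral and clean. Put $C=(A_0)_Y$ and $S=fr(A_0)$, and consider the following conditions.*

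1. *$R_Y\subseteq C$ for every clean $\emptyset$-reachable $R$.*
2. *Every bidirected edge between $C$ and $V\setminus C$ has an end in $P_Y$.*

*For generic $\theta$, condition (1) is necessary for $X^S$ to dominate all invariant representations. If (2) holds, it is also sufficient.*

*Proof.* Closures in this proof refer to $\emptyset$-reachability.

*Sufficiency.* Fix an environment and $y_0\in[0,1]$. Put
$$\tilde p(x,y)=Q_C(x,y)\,Q_{V\setminus C}(x,y_0).$$
The set $A_0\setminus C$ avoids $P_Y$. So by (2.1) and (2.2), $\tilde p$ is a density with the true margin $Q_{A_0}$. Under $\tilde p$ we have $Y\perp\!\!\!\perp X\mid X^S$. It therefore suffices to show that $(Y,Z)$ has the same distribution under $\tilde p$ and under $Q_V$.

Let $\tilde M_B=M_{B\cap C}(\cdot,y)\,M_{B\setminus C}(\cdot,y_0)$. The set $C$ is a union of SCCs of $\mathcal G$, so $\tilde M_B\in L_B$ by (4.1). Moreover, $\tilde M$ is multiplicative over disjoint sets that no bidirected edge joins. We have $\tilde M_B=M_B$ if $B\subseteq C$ and, by (2), if $B\cap P_Y=\emptyset$. Grouping terms as in Proposition 4.1 gives
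$$Q_V-\tilde p=\sum_{A\text{ active},\ A_Y\not\subseteq C}(M_A-\tilde M_A)\,Q_{W(A)} .$$
By (1), $cl(A)$ is not clean for any $A$ in this sum. By $(\ast_0)$ in the proof of Theorem 4.7, almost every fibre of $Z$ annihilates the sum. So the two distributions of $(Y,Z)$ agree.

*Necessity.* Let $R$ violate (1), and take $Z$ from Theorem 3.5. If $X^S$ dominates $Z$, then $q_R(\cdot\mid x)$ is a mixture of the densities $q_{A_0}$ for almost every $x$. By continuity and compactness this holds at $x=0$ too. Thus $Q_{R_Y}(0,\cdot)$ is proportional to $\int Q_C(x,\cdot)\,\mu(dx)$ for some probability measure $\mu$. The parameters with this property form a closed set.

That set contains no $n$-full parameter with $n\ge2$. Indeed, by (4.2) both functions are polynomials of degree at most $|V|$ in $\alpha(y)$, so fullness would make them proportional as polynomials. The first contains the summand $A=R_Y$, which is nonzero, as diagonal rows show. The second has no summand of that multidegree. By Proposition 4.5, the set is nowhere dense. ∎

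**Corollary 5.3.** *Let $\mathcal G$ be a DAG without hidden variables, let $\Gamma=T\cap ch(Y)$, and let $\theta$ be generic. Suppose that every child of $Y$ in $de(\Gamma)$ is the end of a directed path from $\Gamma$, possibly of length zero, consisting of active nodes. Then the stable blanket dominates every invariant representation. If this condition fails, some invariant representation has strictly smaller squared-error risk than the stable blanket in every environment.*

*Proof.* Here a set containing $Y$ is active if it lies in $P$, and clean if it avoids $\Gamma$. The stable blanket is $S=fr(A_0)$ for $A_0=V\setminus de(\Gamma)$.

Under the path condition, a reachable set containing a child of $Y$ in $de(\Gamma)$ meets $\Gamma$, by Proposition 3.4(1). So Theorem 5.2 applies.

Otherwise, let $c$ be a child that violates the condition, and take closures with respect to $S$. Every node of $cl(\{Y,c\})$ has a directed path of active nodes to $c$ or to $S\cup\{Y\}\subseteq A_0$. So this closure avoids $\Gamma$. Its frontier contains $c\notin S$, and Theorem 5.1(2) applies. ∎

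With hidden variables, condition (2) cannot be omitted from Theorem 5.2, and the measures in Theorem 4.7 cannot always be chosen nonnegative.

**Example 5.4.** Take $T=\{4\}$ and
$$Y\to X^1\leftrightarrow X^2\leftrightarrow X^3\leftarrow X^4\leftarrow Y,$$
where $H^1$ and $H^2$ generate the two bidirected edges. Let $A_0=\{Y,1,2\}$. A reachable set containing $1,2,3$ also contains $4$. So for clean reachable $R$, the set $R_Y$ is $\{Y\}$, $\{Y,1\}$ or $A_0$. Condition (1) holds, and each $q_R$ is a mixture of the densities $q_{A_0}$.

Choose a smooth $\psi:[0,1]\to[-1,1]$ with $\int\psi=0$ and $\int\psi^2=\lambda=0.99$. Write $\psi_j=\psi(x_j)$. Let $Y$ and $X^4$ be independent and uniform, and give $X^1,X^2,X^3$ the conditional densities
$$1+\tfrac12y\psi_1\psi(h_1),\qquad 1+\tfrac13\psi_2\big(\psi(h_1)+\psi(h_2)\big),\qquad 1+\tfrac12\psi_3\psi(h_2).$$
For any parameter near this one, let $a(x_4)=\mathbb E[\psi_3\mid x_4]$ and $b(x_4)=\mathbb E[\psi_2\psi_3\mid x_4]$. These do not depend on $e$, and they are close to $0$ and $\lambda^3/6$. Put
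$$k(x)=(1-\psi_1\psi_2+\psi_1\psi_3-\psi_2\psi_3)+\big(b(x_4)-\tfrac1{10}-\psi_1a(x_4)\big).$$
The first bracket is multilinear and equals $0$ or $4$ at the corners of $[-1,1]^3$. The second lies in $(0,1)$. So we can let $Z$ be Bernoulli with mean $k(X)/5$.

Given $(Y,X^4)$, the variables $X^1$ and $X^3$ are independent, and the distribution of $(X^2,X^3)$ does not involve $Y$. Hence $\mathbb E[k\mid y]=\frac9{10}-\mathbb E[\psi_1\psi_2\mid y]$ in every environment, and $Z$ is invariant.

If $q(\cdot\mid 1)$ were a mixture of the densities $q_{A_0}$, there would be a measure $\mu\ge0$ with
$$\int Q_{A_0}(x,y)\big(\tfrac9{10}-\psi_1\psi_2\big)\,dx=\int Q_{A_0}(x,y)\,\mu(dx)\quad\text{for all }y.$$
The same identity would then hold for $\varphi=6Q_{A_0}(\cdot,1)-5Q_{A_0}(\cdot,0)$ in place of $Q_{A_0}(\cdot,y)$. At the displayed parameter, $\varphi=1+\lambda\psi_1\psi_2>0$, while the left side equals $\frac9{10}-\lambda^3<0$. Both strict inequalities persist on an open subset of $\Theta$.

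## 6 Discussion

For generic smooth models, the graph determines whether invariant prediction is possible, which predictive distributions span the invariant ones, and whether a stable set can be improved. General representations do not help when stable sets fail to exist. When stable sets exist, representations can improve on the stable blanket in every environment. The upper bounds also apply when only a measurable function of $X$ is observed, since a representation of that function is a representation of $X$.

The results have several limits. Genericity is topological, and we have not proved an almost-sure version. Special families, such as additive noise models, can have further invariant features. The proofs use a continuous response, continuous hidden variables, and invariance of the whole conditional distribution, so they do not cover finite labels or invariance of the mean alone. Feedback loops without hidden confounding are not treated. Finally, Theorem 4.7 describes a linear span. Example 5.4 shows that hidden variables allow combinations outside the convex hull, and describing exactly which ones occur would complete Theorem 5.2 for graphs that violate its second condition.
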